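# A Short Proof of Skarin's Estimates for the Correction of Improper Problems of Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**—Skarin estimated how closely the saddle point of a regularized Lagrange function approximates the solution of an inconsistent convex program corrected by the residual method. His theorem assumes that the corrected problem has Kuhn–Tucker multipliers and that the primal regularization parameter exceeds the reciprocal of the (positive) multiplier of the objective-level constraint. Under these assumptions, we prove the theorem by differentiating three quadratic polynomials at the ends of the interval $[0,1]$. The functions of the problem need not be differentiable, and one of the three bounds is reduced by a factor of four. An example shows that the resulting numerical factors are best possible.

**Keywords:** convex programming, inconsistent constraints, residual method, regularized Lagrange function, error estimates.

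## INTRODUCTION

The regularized Lagrange function was used by Skarin [1, 2] to correct improper problems of convex programming (CP) in the sense of [3]. In [4], he combined this approach with the residual method, and he developed both methods further in [5, 6]. The central result of [4] is its Theorem 5, which links the two methods by three explicit estimates.

The starting point is the problem

$$\min\{f_0(x): f(x)\le 0\},\tag{1}$$

in which $f=[f_1,\dots,f_m]$, the functions $f_0,\dots,f_m:\mathbb R^n\to\mathbb R$ are convex, and the constraints may be inconsistent. The residual method replaces the objective by a constraint $f_0(x)\le\delta$. One then relaxes $f(x)\le0$ as little as possible and takes the admissible point of least norm. Skarin's theorem compares this point with the saddle point of

$$L_\sigma(x,\lambda)=f_0(x)+(\lambda,f(x))+\alpha\|x\|^2-\beta\|\lambda\|^2,\qquad \sigma=[\alpha,\beta]>0,$$

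in the domain $f_0(x)\le\delta$, $\lambda\ge0$. All norms are Euclidean.

The proof in [4] is the only earlier one known to us. It first obtains an inequality for the least relaxation from an auxiliary minimization problem. A chain of gradient inequalities then combines the optimality conditions for the two points. A second chain bounds the remaining term by means of the auxiliary inequality and a formula for the dual component of the saddle point. The objective value is estimated in a further step.

Here we give a shorter proof under the same assumptions on the multipliers. We interpolate linearly between the two points and, simultaneously, between their constraint levels. After this single use of convexity, only quadratic polynomials in one variable remain. Neither the gradients of the $f_i$ nor the dual component enters the computation, and the three estimates are read off from the three terms of one inequality.

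The ingredients have precedents. Combining optimality conditions and completing a square is also the plan of [4], and adding two first-order conditions is the usual way to show that proximal mappings are nonexpansive [7]. Treating the relaxation as an independent variable is standard in perturbation theory. It is used for augmented Lagrangian methods with inconsistent constraints in [8–10]; in particular, [10] works on the convex set of pairs formed by a point and a relaxation. For consistent problems, related bounds on the regularization error are given in [11].

We first state the two problems to be compared. Next, we prove the estimates. Finally, we show that their numerical factors cannot be lowered. No result of the cited papers is used in the proofs.

## 1. THE CORRECTED PROBLEM AND THE REGULARIZED LAGRANGE FUNCTION

Fix $\delta\in\mathbb R$ and put

$$M_\delta=\{x: f_0(x)\le\delta\},\qquad E_\delta=\{\xi\in\mathbb R^m_+: f(x)\le\xi\ \text{ for some } x\in M_\delta\}.$$

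We assume throughout that $E_\delta$ has an element $\bar\xi$ of least norm. (In [4], this is ensured by the inequality $\delta>\inf f_0$ and a boundedness condition on level sets.) The corrected problem is

$$\min\{\|x\|^2: f(x)\le\bar\xi,\ f_0(x)\le\delta\}.\tag{2}$$

Its admissible set is nonempty, closed, and convex, so it has a unique solution $\tilde x$. We call $u\in\mathbb R^m_+$ and $u_0\ge0$ *Kuhn–Tucker multipliers* of (2) if

$$\|x\|^2+(u,f(x)-\bar\xi)+u_0(f_0(x)-\delta)\ge\|\tilde x\|^2\qquad(\forall x\in\mathbb R^n).\tag{3}$$

The hypothesis [4, (22)] implies (3). Indeed, it says that the left-hand side, a convex function of $x$, has zero gradient at $\tilde x$ and that its last two terms vanish there.

Let $[x^\sigma,\lambda^\sigma]$ be a saddle point of $L_\sigma$ on $M_\delta\times\mathbb R^m_+$; see the remark in Section 2 for its existence and uniqueness. Write $a^+$ for the componentwise positive part of $a$. For a real number $a$, the maximum of $a\tau-\beta\tau^2$ over $\tau\ge0$ is $(a^+)^2/(4\beta)$. Hence, as in [4],

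$$\varphi(x):=\max_{\lambda\ge0}L_\sigma(x,\lambda)=f_0(x)+\alpha\|x\|^2+\frac1{4\beta}\|f^+(x)\|^2 .$$

The only property of the saddle point that we need is that $x^\sigma$ minimizes $\varphi$ on $M_\delta$:

$$\varphi(x^\sigma)=L_\sigma(x^\sigma,\lambda^\sigma)\le L_\sigma(x,\lambda^\sigma)\le\varphi(x)\qquad(\forall x\in M_\delta).\tag{4}$$

We also note that, for $a,s\in\mathbb R^m$,

$$a\le s\quad\Longrightarrow\quad\|a^+\|\le\|s\|,\tag{5}$$

because $a_i^+\le|s_i|$ for every $i$.

## 2. THE CONVERGENCE ESTIMATES

The following statement contains [4, Theorem 5]. There, the $f_i$ are differentiable, the middle term of (6) is absent, and the right-hand side of (7) is four times as large.

**Theorem.** *Let $f_0,\dots,f_m$ be convex, let $u,u_0$ be Kuhn–Tucker multipliers of problem (2), and let $\alpha u_0>1$. Then, for every $\beta>0$,*

$$\|(f(x^\sigma)-\bar\xi)^+\|\le\|f^+(x^\sigma)-\bar\xi\|\le2\alpha\beta\|u\|,\tag{6}$$

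$$|f_0(x^\sigma)-\delta|\le\frac{\alpha^2\beta\|u\|^2}{2(\alpha u_0-1)},\tag{7}$$

$$\|x^\sigma-\tilde x\|\le\frac12\sqrt{\alpha\beta}\,\|u\|.\tag{8}$$

**Proof.** Denote the three errors by

$$h=x^\sigma-\tilde x,\qquad e=f^+(x^\sigma)-\bar\xi,\qquad d=\delta-f_0(x^\sigma)\ge0 .$$

For $t\in[0,1]$, put $x_t=\tilde x+th$ and $\xi_t=\bar\xi+te\ge0$. Convexity gives

$$f(x_t)\le\xi_t,\qquad f_0(x_t)\le\delta-td.\tag{9}$$

In particular, $x_t\in M_\delta$ and $\xi_t\in E_\delta$. Therefore, on $[0,1]$,

$$
\begin{aligned}
A(t)&:=\|\xi_t\|^2\ \ge\ A(0) &&\text{by the choice of }\bar\xi,\\
B(t)&:=\|x_t\|^2+t(u,e)-tu_0d\ \ge\ B(0) &&\text{by (9) and (3)},\\
C(t)&:=\delta-td+\alpha\|x_t\|^2+\tfrac1{4\beta}\|\xi_t\|^2\ \ge\ \varphi(x_t)\ \ge\ \varphi(x^\sigma)=C(1) &&\text{by (9), (5), and (4)}.
\end{aligned}
$$

Differentiating each of these polynomials at the end where it is smallest, we get

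$$
\begin{aligned}
A'(0)&=2(\bar\xi,e)\ge0,\\
B'(0)&=2(\tilde x,h)+(u,e)-u_0d\ge0,\\
C'(1)&=-d+2\alpha(\tilde x+h,h)+\tfrac1{2\beta}(\bar\xi+e,e)\le0 .
\end{aligned}
$$

Thus,

$$0\ge C'(1)-\alpha B'(0)-\frac{A'(0)}{4\beta}=\frac{\|e\|^2}{2\beta}-\alpha(u,e)+(\alpha u_0-1)d+2\alpha\|h\|^2,$$

or, equivalently,

$$\frac1{2\beta}\|e-\alpha\beta u\|^2+(\alpha u_0-1)\,d+2\alpha\|h\|^2\le\frac{\alpha^2\beta}{2}\|u\|^2 .\tag{10}$$

The three terms on the left are nonnegative, so none of them exceeds the right-hand side. For the second and third terms, this is (7) and (8). For the first, it says that $\|e-\alpha\beta u\|\le\alpha\beta\|u\|$, whence $\|e\|\le2\alpha\beta\|u\|$. The left inequality in (6) follows from (5), since $f(x^\sigma)-\bar\xi\le e$.

This completes the proof.

**Corollary** (cf. [4, Corollary 2]). *Under the assumptions of the theorem, keep $\alpha$ and $\delta$ fixed and let $\beta\to0$. Then $f^+(x^\sigma)=\bar\xi+O(\beta)$, $f_0(x^\sigma)=\delta+O(\beta)$, and $x^\sigma=\tilde x+O(\sqrt\beta)$.*

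**Remark.** In [4], the existence and uniqueness of the saddle point are settled before the theorem, by appeal to a minimax theorem. For completeness, here is a direct verification.

The continuous strongly convex function $\varphi$ has a unique minimizer $y$ on the nonempty closed convex set $M_\delta$. The function $L_\sigma(y,\cdot)$ has the unique maximizer $\mu=f^+(y)/(2\beta)$ on $\mathbb R^m_+$. By (4), only $[y,\mu]$ can be a saddle point. Put $F=f_0+\alpha\|\cdot\|^2$. For $x\in M_\delta$ and $t\in[0,1]$, convexity and (5) give

$$\varphi(y)\le\varphi((1-t)y+tx)\le(1-t)F(y)+tF(x)+\frac1{4\beta}\|(1-t)f^+(y)+tf(x)\|^2,$$

with equality at $t=0$. The derivative of the right-hand side at $t=0$ is therefore nonnegative, which means that

$$F(x)+(\mu,f(x))\ge F(y)+(\mu,f^+(y))=F(y)+(\mu,f(y)).$$

Hence $L_\sigma(x,\mu)\ge L_\sigma(y,\mu)$, and $[y,\mu]$ is a saddle point.

## 3. SHARPNESS OF THE ESTIMATES

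Take $n=1$, $m=2$, and

$$f_0(x)=x,\qquad f_1(x)=-x,\qquad f_2(x)\equiv1,\qquad\delta=0,\qquad\alpha=1 .$$

The constraints of (1) are inconsistent, $\bar\xi=[0,1]$, and $\tilde x=0$. For any $c>1$, put $u=[c,0]$ and $u_0=c$. Then (3) reads $x^2\ge0$, and $\alpha u_0>1$, so the theorem applies.

On $M_\delta=(-\infty,0]$, we have $\varphi(x)=x+x^2+(x^2+1)/(4\beta)$, and hence $x^\sigma=-2\beta/(1+4\beta)$. Every quantity estimated in (6)–(8) equals $|x^\sigma|$. The ratios of this number to the three bounds are

$$\frac1{c(1+4\beta)},\qquad\frac{4(c-1)}{c^2(1+4\beta)},\qquad\frac{4\sqrt\beta}{c(1+4\beta)} .$$

The first tends to $1$ as $c\to1$ and $\beta\to0$. The second tends to $1$ for $c=2$ as $\beta\to0$. The third tends to $1$ for $\beta=1/4$ as $c\to1$. We have obtained the following statement.

**Proposition.** *The theorem becomes false if the final bound in any one of (6)–(8) is multiplied by an absolute constant less than $1$. This is so even for problems with affine functions of one variable.*

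## REFERENCES

1. V. D. Skarin, "On a regularization method for inconsistent convex programming problems," Russian Math. (Iz. VUZ) **39** (12), 78–85 (1995).
2. V. D. Skarin, "Regularized Lagrange function and correction methods for improper convex programming problems," Proc. Steklov Inst. Math., Suppl. 1, S116–S144 (2002).
3. I. I. Eremin, V. D. Mazurov, and N. N. Astaf'ev, *Improper Problems of Linear and Convex Programming* (Nauka, Moscow, 1983) [in Russian].
4. V. D. Skarin, "On the application of the regularization method for the correction of improper problems of convex programming," Trudy Inst. Mat. Mekh. UrO RAN **18** (3), 230–241 (2012); English translation in Proc. Steklov Inst. Math. (2013), DOI 10.1134/S0081543813090137.
5. V. D. Skarin, "On the optimal correction of contradictory problems of convex programming," Trudy Inst. Mat. Mekh. UrO RAN **19** (2), 267–274 (2013).
6. V. D. Skarin, "On the application of the residual method for the correction of inconsistent problems of convex programming," Trudy Inst. Mat. Mekh. UrO RAN **20** (2), 268–276 (2014).
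7. J.-J. Moreau, "Proximité et dualité dans un espace hilbertien," Bull. Soc. Math. France **93**, 273–299 (1965).
8. A. Chiche and J. Ch. Gilbert, "How the augmented Lagrangian algorithm can deal with an infeasible convex quadratic optimization problem," J. Convex Anal. **23** (2), 425–459 (2016).
9. Y.-H. Dai and L. Zhang, "The augmented Lagrangian method can approximately solve convex optimization with least constraint violation," arXiv:2111.06194 (2021).
10. R. Andrews, J. Carpentier, and A. Taylor, "Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms," arXiv:2506.22428 (2025).
11. J. Koshal, A. Nedić, and U. V. Shanbhag, "Multiuser optimization: Distributed algorithms and error analysis," SIAM J. Optim. **21** (3), 1046–1081 (2011).
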